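# The worst-case size of solutions and sum-of-squares bounds of copositive programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palomba, Slot, Vargas and Mastrolilli showed that sum-of-squares bounds for copositive programs can be approximated in polynomial time under a boundedness condition and an interior-point condition. They also gave programs of order $n$ whose solutions need $2^{\Omega(n)}$ bits. We determine how badly boundedness can fail. Consider programs of order $n$ with $m\le n^2$ variables and $L$-bit integer data, where $n,m,L$ exceed an absolute constant. The worst-case magnitude of a finite optimal value, and of a smallest feasible solution, is $2^{Ln^{\Theta(m)}}$. For bounded data and $m=n^2$ this is $2^{2^{\Theta(n^2\log n)}}$, whereas semidefinite programs of the same format stay below $2^{2^{O(n^2)}}$. The lower bound on the value holds under the interior-point condition, and it holds for the sum-of-squares bounds of every level $r\ge2$. For strictly feasible programs with finite value, the worst-case level needed to reach additive error $1$ is also $2^{Ln^{\Theta(m)}}$. The main tool packs $\Omega(n^2)$ copies of a linear matrix inequality of order $n^{\Omega(1)}$, each in a bounded number of variables, into one copositive constraint of order $n$.

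## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. The copositive cone is
$$\mathrm{COP}_n=\{M\in\mathcal S^n: x^TMx\ge0\text{ for all }x\in\mathbb R^n_+\}.$$
Its interior consists of the *strictly copositive* matrices, for which the inequality is strict when $x\neq0$. We study the program
$$p^*=\inf\Big\{b^Ty:\ M(y):=\sum_{i=1}^m y_iA_i-C\in \mathrm{COP}_n\Big\}.\tag{CP}$$
It is *strictly feasible* if some $M(y)$ is strictly copositive. Small data do not guarantee small solutions.

**Example 1.1** ([PSVM25, Example 7.1], after Khachiyan). The inequalities $y_m\ge2$ and $y_i\ge y_{i+1}^2$ for $i<m$ can be written as one copositive constraint of order $n=2m-1$. They force $y_1\ge 2^{2^{m-1}}$, so every solution needs $2^{\Omega(n)}$ bits.

Palomba, Slot, Vargas and Mastrolilli [PSVM25] use this example to motivate a boundedness assumption in their algorithmic results. We show that the true worst case for bounded data is $2^{\Theta(n^2\log n)}$ bits. This exceeds what is possible for semidefinite programs of the same order.

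### 1.1. Sum-of-squares relaxations

Write $x^{\circ2}=(x_1^2,\dots,x_n^2)$. We use two hierarchies of inner approximations of $\mathrm{COP}_n$.

- The cone $\mathcal K_n^{(r)}$ [Par00, dKP02] contains $M$ if $(\sum_i x_i^2)^r(x^{\circ2})^TMx^{\circ2}$ is a sum of squares.
- The cone $\mathcal Q_n^{(r)}$ [PVZ07] contains $M$ if $(\sum_i x_i)^r x^TMx$ is a nonnegative combination of monomials and of forms $x^\beta f(x)^2$ with $|\beta|=r$ and $f$ linear.

Both sequences increase with $r$, and $\mathcal Q_n^{(r)}\subseteq\mathcal K_n^{(r)}\subseteq\mathrm{COP}_n$. Both start at the cone $\mathrm{SPN}_n$ of sums of a positive semidefinite and an entrywise nonnegative matrix. Substituting these cones in (CP) gives bounds
$$p^*\le p_{\mathcal K}^{(r)}\le p_{\mathcal Q}^{(r)}.$$

By [PSVM25, Theorem 1.3], a bound of fixed level can be approximated in polynomial time if its relaxation satisfies two conditions.

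- **(PBOS)** Some optimal solution has norm at most $2^{\mathrm{poly}(n)}$.
- **(intSPN)** Some $M(\bar y)$ is the sum of a nonnegative matrix and a matrix $P\succeq2^{-\mathrm{poly}(n)}I$, where $\bar y$ and both summands have polynomial bit size.

If the original program satisfies both conditions, the same conclusion holds for the relaxations of a modified program [PSVM25, Theorem 1.5]. Note that $M(0)=I$ implies (intSPN).

### 1.2. Our contributions

A program has *format* $(n,m,L)$ if it has order at most $n$, at most $m$ variables, and integer data $A_i,C,b$ with entries of absolute value at most $2^L$. The range $m\le n^2$ covers all programs with linearly independent $A_i$. Below, $c_0,c_1,c_2$ are suitable positive absolute constants.

**Theorem 1.2.** *Let $n,L\ge c_0$ and $13\le m\le n^2$.*

1. *If a program of format $(n,m,L)$ has finite value, then $|p^*|\le2^{Ln^{c_2m}}$. If the value is attained, some optimal solution has norm at most $2^{Ln^{c_2m}}$.*
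2. *Some program of format $(n,m,L)$ has $M(0)=I$ and*
$$-\infty<p^*\le p^{(r)}_{\mathcal K}\le p^{(r)}_{\mathcal Q}\le-2^{Ln^{c_1m}}\qquad\text{for all }r\ge2.$$
3. *Some strictly feasible program of format $(n,m,L)$ has feasible relaxations at all levels $r\ge2$, and all its feasible solutions have norm at least $2^{Ln^{c_1m}}$.*

Part 1 is a routine application of quantifier elimination. With $b=0$ it also bounds the smallest feasible solution. Our main contribution is the pair of matching examples in parts 2 and 3. Part 2 shows that, under (intSPN) alone and with bounded data, even the integer part of the second bound can have $n^{\Omega(n^2)}$ digits.

The same routine argument gives a smaller bound in the semidefinite case.

**Proposition 1.3.** *Replace $\mathrm{COP}_n$ in (CP) by the positive semidefinite cone or by $\mathrm{SPN}_n$. Then part 1 of Theorem 1.2 holds with the bound $2^{L2^{O(n^2)}}$.*

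For $m=n^2$, our examples therefore exceed all semidefinite programs and all level-zero relaxations of the same format. We do not know whether this already happens at level $r=1$.

*The level of the hierarchy.* The bounds converge to $p^*$ when (CP) is strictly feasible. Our second result determines how long this can take.

**Theorem 1.4.** *Let $n,L\ge c_0$ and $13\le m\le n^2$.*

1. *Every strictly feasible program of format $(n,m,L)$ with finite value satisfies $p^{(r)}_{\mathcal Q}\le p^*+1$ for all $r\ge2^{Ln^{c_2m}}$.*
2. *Some program of format $(n,m,L)$ has $M(0)=I$, finite value, and $p^{(r)}_{\mathcal K}>p^*+1$ for all $r\le2^{Ln^{c_1m}}$.*
3. *Some strictly feasible program of format $(n,m,L)$ has infeasible relaxations at all levels $r\le2^{Ln^{c_1m}}$.*

*Packing linear matrix inequalities.* The examples rest on the following property of the copositive cone.

**Theorem 1.5.** *Let $k\ge2$ be a power of two and let $g\ge1$ be an integer. Let $G_1,\dots,G_h\in\mathcal S^k$ have integer entries of absolute value at most $g$. For $z\in(\mathbb R^h)^N$, write $G(z_s)=\sum_l z_{s,l}G_l$ for $s\in[N]$. There are an order*
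$$n'\le16h\sqrt N+hk^{121},$$
*a linear map $\Phi:(\mathbb R^h)^N\to\mathcal S^{n'}$, a matrix $\Gamma\in\mathcal S^{n'}$ and a number $\gamma>0$ with the following properties.*

- *(a) If $\mu I+\Phi(z)+\tau\Gamma$ is copositive, where $\mu\ge0$ and $\tau\in\mathbb R$, then $G(z_s)\succeq-\gamma\mu I$ for all $s$.*
- *(b) If $G(z_s)\succ0$ for all $s$, then for all sufficiently large $\tau$ the matrix $\Phi(z)+\tau\Gamma$ is strictly copositive and lies in $\mathcal Q_{n'}^{(2)}$.*

*The coefficient matrices of $\Phi$ have integer entries of absolute value at most $2$. The entries of $\Gamma$ are integers of absolute value at most $6g^2+1$.*

For fixed $h$, one can take $N=\Omega(n^2)$ and $k=n^{\Omega(1)}$ with $n'\le n$. The orders of the packed inequalities then add up to more than the number of entries of the copositive matrix. We have not tried to optimize any constant.

### 1.3. Technical overview

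Example 1.1 squares a number $\Theta(n)$ times. Our programs raise a number to the power $n^{\Omega(1)}$ as many as $\Theta(n^2)$ times. This requires two ingredients.

First, one exponentiation may use only a bounded number of variables. If $A$ is the adjacency matrix of a long cycle, an entry of $(I-tA)^{-1}$ between distant vertices is comparable to a high power of $t$. In Section 4 we control this entry by a linear matrix inequality in twelve variables. The control is stable in mean square, so the inequalities can be chained without losing strict feasibility.

Second, each exponentiation may occupy only a bounded number of matrix entries on average, although its variables multiply matrices of large rank. In Section 3 we find a space of $K\times K$ matrices of dimension $\Omega(K^2)$ in which every coordinate can be read off as a multiple of $I_k$, with $k=K^{1/40}$, by restricting to a pair of subspaces. A copositive penalty whose zeros form a union of cones then tests all these restrictions at once.

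### 1.4. Related work

Porkolab and Khachiyan [PK97] proved that feasible semidefinite programs have solutions of norm at most $2^{Ln^{O(\min\{m,n^2\})}}$. Theorem 1.2 shows that a bound of this shape is exact for copositive programs. Pataki and Touzov [PT24] explain Khachiyan-type growth through facial reduction. Repeated squaring also underlies the lower bounds for sum-of-squares proofs in [OD17, RW17]. For copositive programs of order $n$ with bounded data, the best published lower bound we know is the $2^{\Omega(n)}$ bits of Example 1.1.

Several ideas are borrowed.

- The random centres in Lemma 3.1 adapt Ellis's construction of irredundant families of subcubes [Ell10, Theorem 12].
- Extracting a diagonal from a tensor power is a standard device in algebraic complexity [Str87].
- Penalties for linear and complementarity constraints are standard in copositive optimization [Bur09, KKT16].
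- Section 4 uses localizing matrices for polynomial matrix inequalities [HL06].

Laurent and Vargas [LV23] proved that the Horn matrix with a zero row and column appended lies in no cone $\mathcal K_6^{(r)}$. Lemma 6.1 is a crude quantitative form of this fact, in the manner of [Ste96, BS24]. See [B+26] for recent degree bounds in terms of the accuracy. Theorem 1.4 concerns the dependence on the format of the program.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $J$ for the all-ones matrix. The Euclidean norm and the $1$-norm of a vector are $|x|$ and $|x|_1$. The operator norm of a matrix is $\|A\|$.

### 2.2. Quantifier elimination

We use the following weak form of [BPR06, Theorem 14.16].

**Theorem 2.1.** *Consider a prenex formula over $\mathbb R$ with a bounded number of free variables and a bounded number of quantifier blocks, whose sizes have product $\kappa$. Suppose it involves at most $s$ integer polynomials of degree at most $d$, with coefficients of bit size at most $\beta$, where $s,d\ge2$. Then it is equivalent to a quantifier-free formula in $(sd)^{O(\kappa)}$ integer polynomials of degree $d^{O(\kappa)}$, with coefficients of bit size $(\beta+\log s)d^{O(\kappa)}$.*

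**Lemma 2.2.** *Let $F\subseteq\mathbb R^m$ be closed. Suppose $F$ is a coordinate projection of a subset of $\mathbb R^\kappa$ defined by a quantifier-free formula with parameters $s,d,\beta$ as above. Let $b\in\mathbb Z^m$ have entries of bit size at most $\beta$. If $p=\inf_{y\in F}b^Ty$ is finite, then*
$$|p|\le2^{(\beta+\log s)d^{O(\kappa)}}.$$
*If $p$ is attained, the same bound holds for the norm of some minimizer.*

*Proof.* Apply Theorem 2.1 to the planar set
$$\Omega=\{(v,\rho):\ \exists y\in F,\ b^Ty\le v,\ |y|^2\le\rho\}.$$
The number $p$ is defined from $\Omega$ by a formula with a bounded number of variables. If $p$ is attained, so is the least $\rho$ with $(p,\rho)\in\Omega$. A second application of Theorem 2.1 defines each of these numbers without quantifiers, still with bit size $(\beta+\log s)d^{O(\kappa)}$. A number so defined is a root of one of the nonzero polynomials in its formula. Cauchy's root bound finishes the proof. ∎

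## 3. Packing linear matrix inequalities

### 3.1. Matrices with many scalar restrictions

**Lemma 3.1.** *Let $j\ge1$ and $q=40j$. There is a set $\mathcal W\subseteq\{0,1,2,3\}^q$ of at least $4^q/16$ words with the following property. Each $\sigma\in\mathcal W$ has a set $J_\sigma$ of $j$ positions such that $\sigma$ is zero on $J_\sigma$, and no other word of $\mathcal W$ coincides with $\sigma$ outside $J_\sigma$.*

*Proof.* The number of words that agree with a given word in exactly $i$ positions is $S_i=\binom qi3^{q-i}$. For $1\le i\le4j$ we have $S_{i-1}/S_i=3i/(q-i+1)<1/3$. Hence $\sum_{i<4j}S_i\le S_{4j}/2$.

Declare each word a *centre* independently with probability $1/S_{4j}$. Call $\sigma$ *good* if no centre agrees with it in fewer than $4j$ positions, and some centre agrees with it in exactly $4j$ positions. These two events are independent and have probabilities at least $1/2$ and $1-1/e$. So some choice of centres gives at least $4^q/4$ good words.

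For each good $\sigma$, fix a centre with exactly $4j$ agreements, and let $J'_\sigma$ be the set of their positions. Any other word that coincides with $\sigma$ outside $J'_\sigma$ has fewer agreements with this centre, so it is not good.

Some letter occurs at least $j$ times in $\sigma$ on $J'_\sigma$. The same letter works for at least a quarter of the good words. Keep these words, rename that letter $0$, and let $J_\sigma\subseteq J'_\sigma$ consist of $j$ of its positions. ∎

**Lemma 3.2.** *Let $k=2^j\ge2$ and $K=k^{40}$. There are an index set $\mathcal W$ with $|\mathcal W|\ge K^2/16$ and matrices $E_\sigma\in\{0,\pm1\}^{K\times K}$ and $U_\sigma,V_\sigma\in\{0,\pm1\}^{K\times k}$, for $\sigma\in\mathcal W$, such that*
$$U_\sigma^TE_{\sigma'}V_\sigma=\begin{cases}I_k&\text{if }\sigma=\sigma',\\0&\text{otherwise.}\end{cases}$$
*Each row of $V_\sigma$ has at most one nonzero entry.*

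*Proof.* Consider the matrices
$$E_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad E_1=\begin{pmatrix}1&0\\-1&0\end{pmatrix},\quad E_2=\begin{pmatrix}0&0\\-1&1\end{pmatrix},\quad E_3=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
Let $(a_c,b_c)$, for $c=0,1,2,3$, be the pairs
$$(e_1,e_2),\quad(e_1,e_1),\quad(e_2,e_2),\quad(e_1+e_2,\,e_1+e_2).$$
Then $a_c^TE_{c'}b_c$ is $1$ if $c=c'$ and $0$ otherwise. Also $E_0E_0^T=I_2$.

Take $\mathcal W$ from Lemma 3.1 and put $E_\sigma=E_{\sigma_1}\otimes\dots\otimes E_{\sigma_q}$. Define $U_\sigma$ and $V_\sigma$ as tensor products whose $i$-th factors are $I_2$ and $E_0^T$ if $i\in J_\sigma$, and $a_{\sigma_i}$ and $b_{\sigma_i}$ otherwise.

The factors outside $J_\sigma$ make $U_\sigma^TE_{\sigma'}V_\sigma$ vanish unless $\sigma'$ coincides with $\sigma$ there. In that case $\sigma'=\sigma$, and each factor in $J_\sigma$ equals $I_2$. The claims about entries hold for each factor and are preserved by tensor products. ∎

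### 3.2. Proof of Theorem 1.5

*Slots.* Let $K=k^{40}$ and $p=\lceil4\sqrt N/K\rceil$, so that $p^2\le N$. Keep exactly $\lceil N/p^2\rceil\le K^2/16$ indices from Lemma 3.2, and call this set $\mathcal W$ again. The number of triples $(i,j,\sigma)\in[p]^2\times\mathcal W$ lies between $N$ and $2N$. Assign to each triple a vector $z_{ij\sigma}$ among $z_1,\dots,z_N$, using each $z_s$ once or twice. Define
$$W_{ij}=\bigoplus_{l=1}^h\sum_{\sigma\in\mathcal W}z_{ij\sigma,l}E_\sigma,\qquad \hat U_\sigma=\begin{pmatrix}U_\sigma\\\vdots\\U_\sigma\end{pmatrix},\qquad \hat V_\sigma=\begin{pmatrix}V_\sigma G_1\\\vdots\\V_\sigma G_h\end{pmatrix}.$$
The matrices $\hat U_\sigma,\hat V_\sigma$ have $hK$ rows and entries of absolute value at most $g$. By Lemma 3.2,
$$\hat U_\sigma^TW_{ij}\hat V_\sigma=G(z_{ij\sigma}).\tag{1}$$

*Coordinates.* Introduce vectors $u_i,v_j\in\mathbb R^{hK}$ for $i,j\in[p]$, and $\xi_{\sigma,a}\in\mathbb R^k$ for $\sigma\in\mathcal W$ and $a\in[hK]$. Write each entry of each vector as the difference of two coordinates of a vector $x\in\mathbb R^{n'}$. Then
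$$n'=4hKp+2khK|\mathcal W|\le16h\sqrt N+hk^{121}.$$
Let $\alpha_i$ and $\beta_j$ be the sums of the coordinates of $x$ that belong to $u_i$ and to $v_j$, respectively. Put $\alpha=\sum_i\alpha_i$ and $\beta=\sum_j\beta_j$. Let $\zeta$ be the sum of the remaining coordinates. Thus $S=\alpha+\beta+\zeta$ is the sum of all coordinates.

*The matrices.* Define $\Phi$ by
$$x^T\Phi(z)x=2\sum_{i,j}u_i^TW_{ij}v_j.$$
Call a pair of coordinates *forbidden* if they belong

- to $u_i$ and $u_{i'}$ with $i\ne i'$, or to $v_j$ and $v_{j'}$ with $j\neq j'$;
- to $\xi_{\sigma,a}$ and $\xi_{\sigma',a'}$ with $\sigma\ne\sigma'$; or
- to the same entry of some $\xi_{\sigma,a}$.

The *constraint forms* are the entries of the vectors $\xi_{\sigma,a}-\xi_{\sigma,a+1}$ for $a<hK$, the two forms $\alpha-g\zeta$ and $\beta-g\zeta$, and
$$\sum_i(u_i)_a-\sum_\sigma(\hat U_\sigma\xi_{\sigma,a})_a,\qquad\sum_j(v_j)_a-\sum_\sigma(\hat V_\sigma\xi_{\sigma,a})_a\qquad(a\in[hK]).$$
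Let $x^T\Gamma x$ be the sum of the squares of the constraint forms, plus twice the sum of the products of the forbidden pairs.

Each coordinate occurs in at most six constraint forms, with coefficients of absolute value at most $g$. This gives the bound on the entries of $\Gamma$. The bound for $\Phi$ holds because each $z_s$ is used at most twice.

*Proof of (a).* Fix $(i,j,\sigma)$ and a unit vector $\xi\in\mathbb R^k$. Set $\xi_{\sigma,a}=\xi$ for all $a$, splitting each entry into its positive and negative parts. Set $u_i=\hat U_\sigma\xi$ and $v_j=\hat V_\sigma\xi$. Set all coordinates belonging to the other vectors to zero.

Then $\zeta=hK|\xi|_1$ and $|u_i|_1,|v_j|_1\le g\zeta$. We can therefore represent $u_i$ and $v_j$ by nonnegative coordinates with $\alpha=\beta=g\zeta$. By (1), the resulting $x\ge0$ satisfies
$$x^T\Gamma x=0,\qquad x^T\Phi(z)x=2\xi^TG(z_{ij\sigma})\xi,\qquad|x|^2\le S^2\le(2g+1)^2h^2K^2k=:\gamma.$$
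Copositivity gives $\xi^TG(z_{ij\sigma})\xi\ge-\gamma\mu$.

*Proof of (b).* Let $\mathcal C$ be the convex cone of quartic forms generated by the monomials and the forms $x_ex_{e'}f(x)^2$ with $f$ linear. A matrix $M$ lies in $\mathcal Q_{n'}^{(2)}$ exactly when $S^2x^TMx\in\mathcal C$.

Let $\mathcal D$ be the set of linear functionals $\Lambda$ on quartic forms that are nonnegative on $\mathcal C$ and satisfy $\Lambda(S^4)=1$. Since $\mathcal C$ contains the monomials, $\mathcal D$ is compact, and every nonzero functional that is nonnegative on $\mathcal C$ has a positive multiple in $\mathcal D$. By separation, a quartic form on which all $\Lambda\in\mathcal D$ are positive belongs to $\mathcal C$.

We have $\Lambda(S^2x^T\Gamma x)\ge0$ on $\mathcal D$. We claim that equality implies $\Lambda(S^2x^T\Phi(z)x)>0$.

Suppose equality holds. Then $\Lambda$ vanishes on every monomial containing a forbidden pair. It also vanishes on $x_ex_{e'}f^2$ for every constraint form $f$, and hence on all multiples of $f$ by Cauchy–Schwarz. So we may compute modulo the ideal generated by the forbidden products and the constraint forms.

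Write $\xi_\sigma=\xi_{\sigma,1}$. Modulo this ideal, $S^2\equiv(2+1/g)^2\alpha\beta$, and
$$\begin{aligned}\alpha\beta\,u_i^TW_{ij}v_j&\equiv\alpha_i\beta_j\Big(\sum_{i'}u_{i'}\Big)^TW_{ij}\Big(\sum_{j'}v_{j'}\Big)\\&\equiv\alpha_i\beta_j\sum_{\sigma,\sigma'}\xi_\sigma^T\hat U_\sigma^TW_{ij}\hat V_{\sigma'}\xi_{\sigma'}\\&\equiv\alpha_i\beta_j\sum_\sigma\xi_\sigma^TG(z_{ij\sigma})\xi_\sigma.\end{aligned}$$
Choose $\eta>0$ with $G(z_s)\succeq\eta I$ for all $s$. Summing over $i,j$ gives
$$\Lambda\big(S^2x^T\Phi(z)x\big)\ge2\eta\,\Lambda\Big(S^2\sum_\sigma|\xi_\sigma|^2\Big).$$
The form $hK\sum_\sigma|\xi_\sigma|^2$ is congruent to the sum of the squares of the coordinates occurring in $\zeta$. That sum minus $\zeta^2/n'$ is a sum of squares of linear forms, and $\zeta\equiv S/(2g+1)$. Since $\Lambda(S^4)=1$, the right-hand side is positive. This proves the claim.

By compactness, $\Lambda(S^2x^T(\Phi(z)+\tau\Gamma)x)>0$ for all $\Lambda\in\mathcal D$ once $\tau$ is large. Hence $\Phi(z)+\tau\Gamma\in\mathcal Q_{n'}^{(2)}$. The matrix is strictly copositive because $\mathcal D$ contains the evaluations at points of the standard simplex. ∎

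## 4. High powers with few variables

### 4.1. One exponentiation

Fix an integer $d\ge2$. Let $A$ be the adjacency matrix of the cycle on $\mathbb Z/(4d+1)\mathbb Z$. Its eigenvalues are $2\cos(2\pi i/(4d+1))$, so $A$ is invertible and $\|A\|=2$. For $0<t\le1/8$, put
$$R(t)=(I-tA)^{-1}=\sum_{i\ge0}t^iA^i,\qquad\hat v(t)=R(t)_{0,1},\qquad\hat w(t)=R(t)_{0,2d+1}.$$
We have $\|R-I\|\le1/3$ and $\|R'\|=\|RAR\|\le4$. The vertex $2d+1$ has distance $2d$ from both $0$ and $1$. Therefore
$$0<\hat v(t)\le\tfrac13,\qquad0<\hat w(t)\le\tfrac43(2t)^{2d}\le t^d,\qquad|\hat v'(t)|,\ |\hat w'(t)|\le4.\tag{2}$$

Let $B$ have columns $e_0,e_1,e_{2d+1}$. In three indeterminates $t,v,w$, define
$$Y(t,v,w)=\begin{pmatrix}1+2tv&v&w\\v&1+2tv&w\\w&w&1+2tv\end{pmatrix},\qquad F(t,v,w)=\begin{pmatrix}I-tA&B\\B^T&Y(t,v,w)\end{pmatrix}.$$
The identity $R=I+tAR$ and the symmetries of the cycle give
$$B^TR(t)B=Y(t,\hat v(t),\hat w(t)).\tag{3}$$
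Taking a Schur complement shows that $F\succeq0$ along the curve $(t,\hat v(t),\hat w(t))$.

Let $\mathcal P$ be the twelve-dimensional space spanned by the monomials of degree at most two in $t,v,w$, together with $tv^2$ and $tvw$. We apply linear functionals on $\mathcal P$ to matrices entrywise. For such a functional $\varphi$, let $X(\varphi)$ be the direct sum of the six matrices
$$\varphi\big[(1,t,v,w)^T(1,t,v,w)\big],\qquad\varphi[(1\pm v)F],\qquad\varphi[(1\pm w)F],\qquad\varphi[1]\,I_{12}.$$
The last summand is padding, which makes the order $16d+32$. Evaluation at any point of the curve is a functional with $X(\varphi)\succeq0$.

**Lemma 4.1.** *If $X(\varphi)\succeq0$ and $0<\theta\le1/8$, then*
$$\varphi\big[(w-\hat w(\theta))^2\big]\le100\,\varphi\big[(t-\theta)^2\big].$$

*Proof.* Write $\bar t=t-\theta$, $\bar v=v-\hat v(\theta)$ and $\bar w=w-\hat w(\theta)$. On affine functions, $\|f\|=\varphi[f^2]^{1/2}$ is a seminorm that satisfies Cauchy–Schwarz. Put
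$$Z=\begin{pmatrix}-R(\theta)B\\I_3\end{pmatrix},\qquad\Delta=Z^TFZ=Y-B^TR(\theta)B-\bar t\,B^TR'(\theta)B.$$
By (3) and its derivative,
$$\Delta_{12}=\bar v-\hat v'(\theta)\bar t,\qquad\Delta_{13}=\bar w-\hat w'(\theta)\bar t,\qquad\Delta_{11}=\Delta_{22}=\Delta_{33}=2\theta\Delta_{12}+2\bar t\bar v.$$

The matrices $\varphi[(1\pm v)\Delta]$ and $\varphi[(1\pm w)\Delta]$ are positive semidefinite, and so is their average $\varphi[\Delta]$. Each has a constant diagonal, which bounds all its entries in absolute value. Set $D=\varphi[\Delta_{11}]$. For all $i,j$ we obtain
$$|\varphi[\Delta_{ij}]|\le D,\qquad|\varphi[v\Delta_{ij}]|\le D,\qquad|\varphi[w\Delta_{ij}]|\le D.$$
By (2), both $|\varphi[\bar v\Delta_{ij}]|$ and $|\varphi[\bar w\Delta_{ij}]|$ are at most $2D$.

The formula for $\Delta_{11}$ gives $D\le D/4+2\|\bar t\|\|\bar v\|$, so $D\le3\|\bar t\|\|\bar v\|$. Next,
$$\|\bar v\|^2=\varphi[\bar v\Delta_{12}]+\hat v'(\theta)\varphi[\bar t\bar v]\le10\|\bar t\|\|\bar v\|.$$
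Hence $\|\bar v\|\le10\|\bar t\|$ and $D\le30\|\bar t\|^2$. Finally,
$$\|\bar w\|^2=\varphi[\bar w\Delta_{13}]+\hat w'(\theta)\varphi[\bar t\bar w]\le60\|\bar t\|^2+4\|\bar t\|\|\bar w\|,$$
which implies $\|\bar w\|\le10\|\bar t\|$. ∎

### 4.2. A chain of exponentiations

Fix integers $N\ge1$ and $\ell\ge4$. Let $y=(\varphi_1,\dots,\varphi_N)$ be a tuple of functionals on $\mathcal P$. We identify it with the vector in $\mathbb R^{12N}$ of its values on monomials. The *chain blocks* of $y$ are the matrices $X(\varphi_s)$ for $s\in[N]$ and the *links*
$$\varphi_s\begin{bmatrix}1&w\\w&w^2\end{bmatrix}-\varphi_{s+1}\begin{bmatrix}1&10t\\10t&100t^2\end{bmatrix}\qquad(s<N).$$
Define the linear forms
$$a(y)=\varphi_N[1],\qquad e(y)=\varphi_1\big[(2^\ell t-1)^2\big],\qquad f^\pm(y)=\varphi_N[w^2]\pm e(y).$$

**Lemma 4.2.** *There is a number $\delta$ with $0<\delta\le4^{-\ell d^N}$ such that the following hold.*

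1. *Some $y^*$ has positive semidefinite chain blocks, $a(y^*)=1$ and $f^\pm(y^*)=\delta$.*
2. *Some $y^\circ$ has positive definite chain blocks.*
3. *If $y$ has positive semidefinite chain blocks, then $f^-(y)\le2\delta a(y)$ and $f^+(y)\ge\delta a(y)/2$.*

*Proof.* Given $\theta_1\in(0,1/8]$, define $\theta_{s+1}=\hat w(\theta_s)/10$. Let $y(\theta_1)$ consist of the evaluations at the points $(\theta_s,\hat v(\theta_s),\hat w(\theta_s))$. Its blocks $X(\varphi_s)$ are positive semidefinite and its links vanish.

*Part 1.* Take $\theta_1=2^{-\ell}$, $y^*=y(\theta_1)$ and $\delta=\hat w(\theta_N)^2$. The bound on $\delta$ follows from (2).

*Part 2.* Integrate $y(\theta_1)$ over $\theta_1\in[1/16,1/8]$. Since $\hat w$ is strictly increasing, each $\theta_s$ runs through a nondegenerate interval. A kernel vector of an integrated summand of $X(\varphi_s)$ lies in the kernel of the integrand throughout that interval. We show that it is zero.

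For a summand involving $F$, such a vector $(x,c)$ satisfies $(I-tA)x+Bc=0$ for two values of $t$. Then $Ax=0$, so $x=0$ and $c=0$. For the first summand, it gives a linear relation among the analytic functions $1,t,\hat v,\hat w$. This relation is trivial, because $1,\ t,\ \hat v-t,\ \hat w$ vanish at $0$ to the distinct orders $0,1,3,2d$. The padding is clearly positive definite.

So every integrated $X(\varphi_s)$ is positive definite, and the links still vanish. Multiplying $\varphi_s$ by $2^{-s}$ makes the links positive definite too.

*Part 3.* Take $\theta_1=2^{-\ell}$ again. Test the $s$-th link on the vector $(-\hat w(\theta_s),1)$ and apply Lemma 4.1:
$$100\,\varphi_{s+1}\big[(t-\theta_{s+1})^2\big]\le\varphi_s\big[(w-\hat w(\theta_s))^2\big]\le100\,\varphi_s\big[(t-\theta_s)^2\big].$$
Iterating, and using Lemma 4.1 once more, gives
$$0\le\varphi_N\big[(w-\sqrt\delta)^2\big]\le100\cdot4^{-\ell}e(y)\le e(y)/2.$$
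The inequality $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$ now yields
$$\varphi_N[w^2]\le2\delta a(y)+e(y),\qquad\delta a(y)\le2\varphi_N[w^2]+e(y).$$
Both claims follow. ∎

## 5. Proof of Theorem 1.2 and an application

### 5.1. Upper bounds

A symmetric matrix fails to be copositive exactly when some principal submatrix has negative determinant and entrywise nonnegative adjugate [CHL70]. Here the adjugate of a matrix of order one is $1$. The feasible set of (CP) is thus defined by sign conditions on the at most $4^n$ minors of $M(y)$. These have degree at most $n$ and coefficients of bit size $O(n(L+\log n))$. Lemma 2.2 with $\kappa=m$ proves part 1 of Theorem 1.2.

For Proposition 1.3, describe the feasible set by the entrywise conditions $M(y)=VV^T$ or $M(y)\ge VV^T$, with $V\in\mathbb R^{n\times n}$. Then apply Lemma 2.2 with degree $2$ and $\kappa\le2n^2$. ∎

### 5.2. Choice of parameters

Throughout, $c_0$ is sufficiently large. Let $k$ be the largest power of two with $k\le n^{1/122}$, and set
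$$d=\frac k{16}-2,\qquad\ell=\Big\lfloor\frac L2\Big\rfloor-2,\qquad N=\min\Big\{\Big\lfloor\frac{m-1}{12}\Big\rfloor,\Big\lfloor\frac{n^2}{10^6}\Big\rfloor\Big\},\qquad T=2^{Ln^{N/124}}.$$
Then $d\ge n^{1/123}$, $2\ell\ge L/2$ and $N\ge\max\{1,\,m/(2\cdot10^6)\}$. For a suitable $c_1$, and with $\delta$ from Lemma 4.2, it follows that
$$1/\delta\ge T^{20},\qquad T\ge8n,\qquad T\ge2^{Ln^{c_1m}}.\tag{4}$$

We pack $2N$ blocks of order $k$: the $N$ matrices $X(\varphi_s)$, the $N-1$ links tensored with $I_{k/2}$, and one last block of the form $fI_2\otimes I_{k/2}$. All are combinations of $h=15$ fixed integer matrices with entries bounded by $g=2$. Twelve are the coefficient matrices of $X$, and three come from the entries of a symmetric $2\times2$ matrix.

Let $z(y,f)\in(\mathbb R^{15})^{2N}$ be the resulting coordinate vector, which is linear in $(y,f)$. Take $\Phi,\Gamma,\gamma$ from Theorem 1.5. The order satisfies
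$$n'\le240\sqrt{2N}+15k^{121}\le n-6.$$
Our two programs have the $12N+1\le m$ variables $(y,\tau)$:
$$\inf\big\{-a(y):\ I+\Phi\big(z(y,-f^+(y))\big)+\tau\Gamma\in\mathrm{COP}_{n'}\big\},\tag{CP-V}$$
$$\inf\big\{0:\ \Phi\big(z(y,f^-(y)-1)\big)+\tau\Gamma\in\mathrm{COP}_{n'}\big\}.\tag{CP-F}$$
In either program, the coefficients of any one coordinate of $y$ in $z$ have total absolute value at most $101+2\cdot4^\ell\le4^{\ell+1}$. So all data are integers of absolute value at most $2\cdot4^{\ell+1}\le2^L$. Both programs have format $(n,m,L)$.

### 5.3. A large optimal value

We show that (CP-V) proves part 2. Its matrix at the origin is $I$.

Let $(y,\tau)$ be feasible. By Theorem 1.5(a), the chain blocks of $y$ are $\succeq-\gamma I$, and $f^+(y)\le\gamma$. Scale $y^\circ$ so that its chain blocks are $\succeq\gamma I$. Lemma 4.2 applied to $y+y^\circ$ gives
$$\tfrac\delta2\big(a(y)+a(y^\circ)\big)\le\gamma+f^+(y^\circ).$$
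Hence $a(y)$ is bounded above on the feasible set, and $p^*>-\infty$.

Now put $\lambda=1/(8n\delta)$ and $y=\lambda y^*$. For every $\varepsilon>0$, the matrix in (CP-V) equals
$$\Big[I-\lambda\delta\,\Phi(z(0,1))-\varepsilon\,\Phi(z(y^\circ,1))\Big]+\Big[\Phi\big(z(\lambda y^*+\varepsilon y^\circ,\varepsilon)\big)+\tau\Gamma\Big].$$
The entries of $\Phi(z(0,1))$ have absolute value at most $4$, so its norm is at most $4n$. The first bracket is therefore positive semidefinite for small $\varepsilon$. For such an $\varepsilon$, Theorem 1.5(b) puts the second bracket in $\mathcal Q_{n'}^{(2)}$ when $\tau$ is large. By (4),
$$p^*\le p_{\mathcal K}^{(r)}\le p_{\mathcal Q}^{(r)}\le-\lambda\le-T^{19}\qquad(r\ge2).\tag{5}$$

### 5.4. Large feasible solutions

We show that (CP-F) proves part 3. Since $f^-(y^*)=\delta>0$, the point $y=y^\circ+\lambda y^*$ has positive definite chain blocks and $f^-(y)>1$ for large $\lambda$. By Theorem 1.5(b), the program is strictly feasible, and its relaxations are feasible for $r\ge2$.

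Conversely, let $(y,\tau)$ be feasible. Theorem 1.5(a) with $\mu=0$ shows that the chain blocks are positive semidefinite and that $f^-(y)\ge1$. Lemma 4.2 gives
$$a(y)\ge\frac1{2\delta}\ge T^{19}.\tag{6}$$
Since $a(y)$ is a coordinate of $y$, this completes the proof of Theorem 1.2. ∎

### 5.5. When boundedness is automatic

We can now say when the first hypothesis of [PSVM25, Theorem 1.5] follows from attainment alone. The statement concerns the original program, not its relaxations.

**Corollary 5.1.** *For bounded $m$ and $L=\mathrm{poly}(n)$, every program of format $(n,m,L)$ that attains its optimum satisfies (PBOS). If $m(n)\to\infty$, there are programs of format $(n,m(n),O(1))$ that satisfy (intSPN), attain their optimum, and violate (PBOS).*

*Proof.* The first claim is part 1 of Theorem 1.2. For the second, take $M(y)$ from part 3, with order at most $n-1$ and at most $\min\{m(n)-1,(n-1)^2\}$ variables. Minimize $\mu$ subject to copositivity of $(M(y)+\mu I)\oplus(\mu)$. The point $y=0$, $\mu=n2^L+1$ verifies (intSPN). The optimal solutions are the pairs $(y,0)$ with $M(y)$ copositive, and these have norm $2^{n^{\omega(1)}}$. ∎

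## 6. Proof of Theorem 1.4

### 6.1. A sufficient level

Let $v=\lfloor p^*\rfloor+1$. By Theorem 1.2, this integer has bit size $Ln^{O(m)}$. Since $v>p^*$, convexity gives a strictly feasible point of objective value at most $v$. The closed set
$$\big\{(y,\rho):\ b^Ty\le v,\quad1+|y|^2\le\rho,\quad\rho M(y)-J\text{ is copositive}\big\}$$
is therefore nonempty, and $\rho$ attains its minimum on it. Describe the set by minors as in Section 5.1. Lemma 2.2 then gives a point in it with $\rho\le2^{Ln^{O(m)}}$.

For this point, $M=M(y)$ satisfies $x^TMx\ge(\sum_ix_i)^2/\rho$ for all $x\ge0$, and $M_{ii}\le(m+1)2^L\rho$. We finish with the standard computation behind Pólya's theorem (see [dKP02]). For $|\beta|=r+2$, the coefficient of $x^\beta$ in $(\sum_ix_i)^rx^TMx$ is
$$\frac{r!}{\beta!}\Big(\beta^TM\beta-\sum_i\beta_iM_{ii}\Big)\ge\frac{r!}{\beta!}(r+2)\Big(\frac{r+2}\rho-(m+1)2^L\rho\Big).$$
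This is nonnegative when $r\ge(m+1)2^L\rho^2$. For such $r$ we have $M\in\mathcal Q^{(r)}$, and so $p_{\mathcal Q}^{(r)}\le v\le p^*+1$. This proves part 1.

### 6.2. Programs that need a high level

Let $H=2(A_{C_5}+I)-J$ be the Horn matrix, where $A_{C_5}$ is the adjacency matrix of the $5$-cycle. It is copositive but does not lie in $\mathrm{SPN}_5=\mathcal K_5^{(0)}$ [HN63, Par00]. So the quartic form $p_H(u)=(u^{\circ2})^THu^{\circ2}$ is not a sum of squares.

**Lemma 6.1.** *There is a constant $c_H\ge1$ such that $I_6+a(H\oplus0)\in\mathcal K_6^{(r)}$ implies $a\le c_H(r+2)^{16}$.*

*Proof.* Assume $a\ge1$, and put $\varepsilon=1/a$ and $D=r+2$. There is a vector $Q$ of forms of degree $D$ such that, on the unit sphere of $\mathbb R^6$,
$$|Q(x)|^2=p_H(x_1,\dots,x_5)+\varepsilon\sum_{i=1}^6x_i^4\le2.$$
For a unit vector $u\in\mathbb R^5$, expand
$$Q(u\sin\phi,\cos\phi)=\sum_{j\ge0}Q_j(u)\phi^j.$$
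The left-hand side is a trigonometric polynomial of degree at most $D$. Bernstein's inequality, applied to its scalar projections, gives $|Q_j(u)|\le\sqrt2D^j$.

Each entry of $Q_2$ is a quadratic form in $u$ plus a constant, so it agrees with a quadratic form when $|u|=1$. On this sphere, $|Q_2|^2$ is therefore a sum of squares of quadratic forms.

Comparing the coefficients of $\phi^0$, $\phi^2$ and $\phi^4$ in $|Q|^2$ gives
$$|Q_0|^2=\varepsilon,\qquad|Q_1|^2+2\langle Q_0,Q_2\rangle=-2\varepsilon,$$
$$|Q_2|^2+2\langle Q_1,Q_3\rangle+2\langle Q_0,Q_4\rangle=p_H(u)+O(\varepsilon).$$
The first two identities give $|Q_1|=O(\varepsilon^{1/4}D)$. The third then gives
$$\max_{|u|=1}\big|\,p_H(u)-|Q_2(u)|^2\big|=O(\varepsilon^{1/4}D^4).$$
The cone of quartic sums of squares is closed and does not contain $p_H$. So the left-hand side is at least a positive absolute constant, and the lemma follows. ∎

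Append the diagonal block $I_6+a(y)(H\oplus0)$ to the matrices in (CP-V) and (CP-F). The new programs still have format $(n,m,L)$. The appended block is strictly copositive whenever $a(y)\ge0$. Thus the first program keeps its value and still has $M(0)=I$. The second remains strictly feasible, by (6).

The cones $\mathcal K^{(r)}$ are closed under taking principal submatrices, as one sees by setting variables to zero. By Lemma 6.1, every feasible point of a relaxation of level $r\le T$ therefore satisfies
$$a(y)\le c_H(T+2)^{16}\le T^{17}.$$
For the first program, (5) gives $p_{\mathcal K}^{(r)}\ge-T^{17}>p^*+1$. For the second, (6) shows that no such point exists. In view of (4), this proves parts 2 and 3. ∎
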